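\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{claim}{Claim}

\newcommand{\E}{\mathbb E}
\newcommand{\reals}{\mathbb R}
\newcommand{\calT}{\mathcal T}
\newcommand{\mse}{\mathrm{mse}_{\mathrm{CL}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\osc}{osc}

\title{Optimal Error Reduction for Many Tasks\\ via Pairwise Cross-learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we determine how much accuracy can be gained by cross-learning, which fits several tasks jointly under bounds on the distances between their parameters. For two scalar Gaussian means at a known distance, the mean squared error is known to be at most $3/4$ of that of separate estimation. We show that for $N$ tasks in dimension $d$ the best factor is $1-1/d+\Theta(\log N/(Nd))$, with absolute constants. It is attained by constraining the pairwise distances, for all means and noise levels, and the bound degrades gradually when the distances are overestimated. No arrangement of distance constraints guarantees more, however it is tuned, and the usual formulation with one centroid guarantees exactly $1-1/(2Nd)$. For scalar tasks the best factor is $(1+1/2+\dots+1/N)/N$, and every individual task keeps the bound $3/4$. For tasks spread evenly over a cube in dimension $d\geq2$, the factor vanishes at the sharp rate $N^{-1/d}$.
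\end{abstract}

\begin{IEEEkeywords}
Multi-task learning, constrained estimation, statistical dimension.
\end{IEEEkeywords}

\section{Introduction}

Learning problems often come in groups, with few samples for each problem and some knowledge of how their solutions are related. \emph{Multi-task learning} seeks to turn this knowledge into accuracy \cite{caruana}. Since the work of Stein \cite{stein}, the joint estimation of Gaussian means has been the model in which the benefit can be measured precisely. The baseline is the \emph{agnostic} estimator, which returns the sample mean of each task, and the question is what fraction of its Mean Squared Error (MSE) can be removed.

Existing methods couple the tasks either by shrinkage or by constraints. The first group includes weighted averaging \cite{feldman,blanchard} and penalization towards a center \cite{duan}. The second includes bounds on pairwise differences of parameters \cite{kato} and the \emph{cross-learning} method of Cervi\~no, Bazerque, Calvo-Fullana and Ribeiro \cite{cervino}, which keeps all parameters near a centroid. For two scalar means, \cite[Claim 1]{cervino} proves that constraining the estimates to lie within the true distance multiplies the MSE by at most $3/4$, whatever the distance and the noise level. Agorio \emph{et al.} \cite{agorio} treat any number of tasks in any dimension, and show that some radius strictly improves on both the agnostic and the pooled estimators. To our knowledge, the counterpart of the uniform factor $3/4$ has not been determined in that generality.

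The relevant tools come from shape-constrained regression. The MSE of a projection is bounded by the statistical dimension of a tangent cone \cite{oymak,bellec}. This dimension is a harmonic number for monotone sequences \cite{amelunxen,soloff}, and it has been estimated for coordinatewise monotone functions on lattices \cite{han}. The passage from a tight Lipschitz constraint to a monotone error is used for scalar responses in \cite{lipschitz}. The cone that arises from vector-valued tasks is, up to sign, the expansion cone of rigidity theory \cite{rote}. We know of no earlier estimate of its statistical dimension beyond the line.

In this paper, we find the best factor that cross-learning can guarantee for $N$ tasks in $\reals^d$. Our main result is that pairwise constraints remove at least $N-O(\log N)$ of the $Nd$ degrees of freedom of the noise, for every configuration of means and in every dimension. We prove a converse of the same order, which covers any number of centroids and any rule for choosing the radii. We also bound the error of each scalar task, and show that the factor tends to zero when the tasks fill a cube. The price is more prior information, namely one distance for each pair of tasks. A single radius around a centroid cannot replace it, as we show that it guarantees only half a degree of freedom in total.

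\section{Problem Formulation}

We consider $N\geq2$ tasks with means $\mu_1,\dots,\mu_N\in\reals^d$. Task $i$ has $M$ samples from $\mathcal N(\mu_i,\sigma^2I)$, and all samples are independent. With $\sigma_M^2:=\sigma^2/M$, the sample means are $\bar X_i=\mu_i+\sigma_MZ_i$, where $Z=(Z_1,\dots,Z_N)$ is standard Gaussian in $\reals^{Nd}$. All norms are Euclidean. Given a number $J\geq0$ of auxiliary centroids and radii $\epsilon_{ij}\in[0,\infty]$, the cross-learning estimates $\hat\mu_1,\dots,\hat\mu_N$ are the first $N$ vectors in a solution of
\begin{align*}
\min_{\theta_1,\dots,\theta_{N+J}}\quad&\sum_{i=1}^N\|\bar X_i-\theta_i\|^2\tag{P}\label{eq:P}\\
\text{subject to}\quad&\|\theta_i-\theta_j\|\leq\epsilon_{ij},\quad 1\leq i<j\leq N+J.
\end{align*}
The \emph{centroid} formulation of \cite{cervino,agorio} has $J=1$, $\epsilon_{i,N+1}=\epsilon$, and all other radii infinite. The \emph{pairwise} formulation has $J=0$. For two tasks these define the same family of estimators, the one studied in \cite[Claim 1]{cervino}. We measure performance by
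\begin{equation*}
\mse:=\frac1{Nd}\sum_{i=1}^N\E\|\hat\mu_i-\mu_i\|^2,
\end{equation*}
so that the agnostic estimator has error $\sigma_M^2$.

\subsection{The gain from pairwise constraints}

We say that deterministic pairwise radii have \emph{slack} $\tau\geq0$ if
\begin{equation}\label{eq:slack}
\|\mu_i-\mu_j\|\leq\epsilon_{ij}\leq\|\mu_i-\mu_j\|+\tau\sigma_M
\end{equation}
for all pairs. They are \emph{exact} if $\tau=0$, which is the assumption made in \cite[Claim 1]{cervino}. Our main result is the following.

\begin{claim}\label{claim:main}
There is an absolute constant $C$ such that, for all $N$, $d$, $\mu$ and $\sigma_M$, pairwise cross-learning with slack $\tau$ satisfies
\begin{equation}\label{eq:main}
\mse\leq\left[1-\frac1d+\frac Cd\left(\frac{\log N}{N}+\tau^{3/4}\right)\right]\sigma_M^2.
\end{equation}
With exact radii it also satisfies
\begin{equation}\label{eq:explicit}
\mse\leq\left(1-\frac{N-1}{2Nd}\right)\sigma_M^2.
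\end{equation}
\end{claim}

For $N=2$ and $d=1$, the factor in \eqref{eq:explicit} is $3/4$, a saving of a quarter of a degree of freedom per task. By \eqref{eq:main}, the saving approaches a full degree of freedom per task as $N$ grows, even if $d$ is much larger than $N$. The constant $C$ given by our proof is very large, so \eqref{eq:explicit} is the more useful bound for moderate $N$. For scalar tasks the constants are explicit. Let $H_N:=1+1/2+\dots+1/N$.

\begin{claim}\label{claim:scalar}
Let $d=1$ and $\mu_1\leq\dots\leq\mu_N$. Pairwise cross-learning with exact radii satisfies $\mse\leq(H_N/N)\sigma_M^2$. Moreover, for every task $i$,
\begin{equation*}
\frac{\E(\hat\mu_i-\mu_i)^2}{\sigma_M^2}\leq\min\left\{\frac34,\ \frac1i+\frac1{N+1-i}-\frac1N\right\}.
\end{equation*}
\end{claim}

Thus the constant $3/4$ is the term $H_2/2$ of a sequence that tends to zero. The bound on the average follows quickly from the known theory of monotone sequences. The second bound shows that no task pays for the improvement of the others. In higher dimension, a vanishing factor is obtained when the means occupy all directions.

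\begin{claim}\label{claim:spread}
Let $d\geq2$. Suppose that the means are distinct and lie in a cube divided into $n^d$ equal cubic cells, each containing between $k$ and $\Lambda k$ means for some integer $k\geq1$. Then pairwise cross-learning with exact radii satisfies $\mse\leq C_{d,\Lambda}\,\sigma_M^2/n$.
\end{claim}

For $k=1$ the factor is of order $N^{-1/d}$, regardless of the size of the cube. In particular, the tasks may be arbitrarily far apart relative to the noise.

\subsection{Optimality among cross-learning formulations}

To state the converse, define the cone of displacements that increase no distance to first order,
\begin{equation*}
\calT(\mu):=\{w\in\reals^{Nd}:\ip{w_i-w_j}{\mu_i-\mu_j}\leq0\ \ \forall\, i,j\}.
\end{equation*}
Its statistical dimension is $\delta(\mu):=\E\|\Pi_{\calT(\mu)}Z\|^2$, where $\Pi$ denotes projection.

\begin{claim}\label{claim:converse}
Fix distinct means, and let $J$ and the radii in \eqref{eq:P} be any measurable functions of the data, the means and $\sigma_M$. Then
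\begin{equation}\label{eq:converse}
\liminf_{\sigma_M\to0}\ \mse/\sigma_M^2\geq\delta(\mu)/(Nd).
\end{equation}
Pairwise cross-learning with exact radii has $\mse/\sigma_M^2\leq\delta(\mu)/(Nd)$ for every $\sigma_M$. Furthermore:
\begin{enumerate}
\item[(a)] If the means are collinear, $\delta(\mu)=N(d-1)+H_N$.
\item[(b)] If they form the grid $\{0,\dots,n-1\}^d$, $\delta(\mu)\geq N/n$.
\item[(c)] The centroid formulation has $\mse/\sigma_M^2\leq1-1/(2Nd)$ when $\epsilon$ is the radius of the smallest ball containing the means. For some means, the lower limit in \eqref{eq:converse} is at least $1-1/(2Nd)$ under every rule for choosing $\epsilon$.
\end{enumerate}
\end{claim}

Let $c(N,d)$ be the smallest factor that an estimator of the form \eqref{eq:P} can guarantee for all means and noise levels. Claims \ref{claim:main}, \ref{claim:scalar} and \ref{claim:converse}(a) give
\begin{equation}\label{eq:summary}
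\frac{H_N}{Nd}\leq c(N,d)-\left(1-\frac1d\right)\leq\frac{C\log N}{Nd},
\end{equation}
with equality on the left if $d=1$ or $N=2$. Part (b) shows that the rate in Claim \ref{claim:spread} is sharp. These optimality statements concern the family \eqref{eq:P}. They do not cover estimators that also impose lower bounds on the distances.

\section{Performance Analysis}

In this section we prove Claims \ref{claim:main}--\ref{claim:spread}. Define the normalized error $v:=(\hat\mu-\mu)/\sigma_M$, the bias $m:=\E v$ and the residual $p:=Z-v$. By \eqref{eq:slack}, $v$ is the projection of $Z$ onto a closed convex set containing the origin. Hence $v$ is a $1$-Lipschitz function of $Z$ and $\ip pv\geq0$, which gives
\begin{equation}\label{eq:gain}
Nd\;\mse/\sigma_M^2=\E\|v\|^2\leq Nd-\E\|p\|^2.
\end{equation}
If $v$ lies in a closed convex cone $\calT$, then also $\|v\|^2\leq\ip Zv\leq\ip{\Pi_\calT Z}{v}$. This yields the standard bound \cite{oymak,bellec}
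\begin{equation}\label{eq:cone}
\|v\|\leq\|\Pi_\calT Z\|.
\end{equation}

For $i\neq j$, let $u_{ij}=-u_{ji}$ be the unit vector along $\mu_i-\mu_j$, chosen arbitrarily if the two means coincide. Let $a_{ij}\in\reals^{Nd}$ have $u_{ij}$ in block $i$, $u_{ji}$ in block $j$, and zeros elsewhere. We set $u_{ii}=0$ and $a_{ii}=0$. Since $\ip{\hat\mu_i-\hat\mu_j}{u_{ij}}\leq\epsilon_{ij}$, we have
\begin{equation}\label{eq:onesided}
\ip{a_{ij}}{v}=\ip{v_i-v_j}{u_{ij}}\leq\tau.
\end{equation}
When $\tau=0$ this implies $\ip{a_{ij}}p\geq\ip{a_{ij}}Z$, so that
\begin{equation*}
\|p\|^2\geq\frac1N\sum_{i<j}\|p_i-p_j\|^2\geq\frac1N\sum_{i<j}\ip{a_{ij}}Z_+^2.
\end{equation*}
Each term of the last sum has expectation $1$. Therefore $\E\|p\|^2\geq(N-1)/2$, and \eqref{eq:explicit} follows from \eqref{eq:gain}.

To obtain \eqref{eq:main} we must show that
\begin{equation}\label{eq:goal}
\E\|p\|^2\geq N-C\log N-CN\tau^{3/4}.
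\end{equation}
Until the end of Section \ref{sec:small}, $C$ denotes absolute constants. We may assume that $0<\tau\leq\tau_0$ for a small absolute $\tau_0$ fixed below. Indeed, larger values are covered by enlarging $C$, and exact radii have slack $\tau$ for every $\tau>0$.

The proof groups the tasks according to their biases. Among tasks with similar biases, the inequalities \eqref{eq:onesided} are nearly tight on average, and the corresponding noise passes into the residual. Groups that are far from collinear have more independent constraints than tasks, and so provide their share of \eqref{eq:goal}. The remaining groups behave like subsets of a line and can be decomposed scale by scale.

\subsection{Variance of the residual}

For $f\in\reals^{Nd}$ define the seminorm $s(f):=\E|\ip fv|$, and put $s_{ij}:=s(a_{ij})$. Since $|x|\leq2\tau-x$ whenever $x\leq\tau$, \eqref{eq:onesided} gives
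\begin{equation}\label{eq:sij}
|\ip{a_{ij}}m|\leq s_{ij}\leq2\tau-\ip{a_{ij}}m.
\end{equation}
Our basic estimate is that, for any unit vector $f$ and any vector $f'$,
\begin{equation}\label{eq:direction}
\var\ip fp\geq1-2\|f-f'\|-4s(f')^{3/4}.
\end{equation}
To prove it, let $\xi=\ip fZ$ and let $\xi_t$ be $\xi$ clipped to $[-t,t]$. As $\xi_t$ has mean zero,
\begin{align*}
\var\ip fp&\geq2\E[\xi_t\ip fp]-\E\xi_t^2\\
&=1-\E(\xi-\xi_t)^2-2\E[\xi_t\ip fv].
\end{align*}
Here $\E(\xi-\xi_t)^2\leq e^{-t^2/2}\leq2t^{-3}$ and $\E[\xi_t\ip{f'}v]\leq ts(f')$. By the Gaussian Poincar\'e inequality, an $L$-Lipschitz function of $Z$ has variance at most $L^2$ \cite{blm}. Thus $\E[\xi_t\ip{f-f'}v]\leq\|f-f'\|$. Taking $t=s(f')^{-1/4}$, or $t\to\infty$ if $s(f')=0$, proves \eqref{eq:direction}.

Let $q:=p-\E p=p+m$. For a nonempty set $B$ of tasks, let $\bar q_B$ and $\bar m_B$ denote averages over $B$, and define
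\begin{equation*}
G(B):=\sum_{i\in B}\E\|p_i\|^2,\qquad V(B):=\sum_{i\in B}\E\|q_i-\bar q_B\|^2.
\end{equation*}
The bias--variance decomposition gives
\begin{equation}\label{eq:GV}
G(B)\geq V(B)+\sum_{i\in B}\|m_i\|^2.
\end{equation}
If $|B|=k$, then $V(B)=k^{-1}\sum_{i<j}\E\|q_i-q_j\|^2$, with the sum over pairs in $B$. Applying \eqref{eq:direction} with $f=f'=a_{ij}/\sqrt2$ shows that each summand is at least $2(1-4s_{ij}^{3/4})$. By Jensen's inequality,
\begin{equation}\label{eq:block}
V(B)\geq k-1-4k\Big(\frac1{k^2}\sum_{i,j\in B}s_{ij}\Big)^{3/4}.
\end{equation}

Call a nonempty set $B$ \emph{good} if $G(B)\geq|B|$. We set aside disjoint good sets until the set $R$ of remaining tasks contains none. The estimator, and hence $m$, $s$ and $G$, stay fixed throughout. Since $G$ is additive, it suffices to prove
\begin{equation}\label{eq:goalR}
G(R)\geq|R|-C\log N-CN\tau^{3/4}.
\end{equation}
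No singleton in $R$ is good, so $\|m_i\|^2\leq\E\|p_i\|^2\leq1$ for $i\in R$. We divide $R$ according to whether $\|m_i\|$ exceeds $\Delta_0:=10^{-6}$, and we require $\tau_0\leq\Delta_0$.

\subsection{Tasks with large bias}\label{sec:large}

We show that the size of $S:=\{i\in R:\|m_i\|>\Delta_0\}$ is bounded by an absolute constant. Suppose that $S$ is nonempty. For a constant $\lambda>0$ to be chosen, let $B$ maximize $\|\bar m_B\|^2+\lambda\log|B|$ among the nonempty subsets of $S$, and put $k=|B|$. Comparing $B$ with $S$ gives $k\geq e^{-1/\lambda}|S|$.

Consider any partition of $B$ into at most $L$ nonempty parts $B_l$, with proportions $\pi_l=|B_l|/k$. Comparing $B$ with each part gives
\begin{align}
\sum_l\pi_l\|\bar m_{B_l}-\bar m_B\|^2&=\sum_l\pi_l\left(\|\bar m_{B_l}\|^2-\|\bar m_B\|^2\right)\nonumber\\
&\leq\lambda\sum_l\pi_l\log\frac1{\pi_l}\leq\lambda\log L.\label{eq:entropy}
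\end{align}

Next we bound the Gaussian widths $\omega_i:=\E\max_{j\in B}\ip{Z_i}{u_{ij}}$ for $i\in B$. Let $j(i)$ be the first maximizing index, which depends only on $Z_i$. By \eqref{eq:onesided},
\begin{equation}\label{eq:choice}
\ip{Z_i-Z_{j(i)}}{u_{ij(i)}}\leq\|p_i\|+\|p_{j(i)}\|+\tau.
\end{equation}
The left side has expectation $\omega_i$, because $u_{ii}=0$ and $Z_j$ is independent of $j(i)$ for $j\neq i$. The count $n_j:=|\{i\in B:j(i)=j\}|$ is a sum of independent indicators, so
\begin{equation*}
\E[n_j\|p_j\|]\leq(\E n_j^2)^{1/2}\leq\E n_j+(\E n_j)^{1/2}.
\end{equation*}
Since $\sum_jn_j=k$, the right sides add up to at most $2k$. Summing \eqref{eq:choice} over $i\in B$ therefore yields $\sum_i\omega_i\leq4k$.

Fix $i\in B$ and $\eta>0$. By Sudakov's minoration \cite{blm}, the set $\{u_{ij}:j\in B\}$ contains an $\eta$-net of size $L_i$ with $\sqrt{\log L_i}\leq C\omega_i/\eta$. Partition $B$ according to the net point nearest to $u_{ij}$. Replacing $u_{ij}$ by that point changes $\ip{m_j-\bar m_B}{u_{ij}}$ by at most $2\eta$. The net points have norm at most one, so \eqref{eq:entropy} and the Cauchy--Schwarz inequality give
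\begin{equation*}
\frac1k\sum_{j\in B}\ip{m_j-\bar m_B}{u_{ij}}\leq2\eta+C\sqrt\lambda\,\omega_i/\eta.
\end{equation*}
We average this over $i$ with $\eta=\lambda^{1/4}$, and use \eqref{eq:sij} together with the identity
\begin{equation*}
-\ip{a_{ij}}m=\ip{m_j-\bar m_B}{u_{ij}}+\ip{m_i-\bar m_B}{u_{ji}}.
\end{equation*}
The result is $k^{-2}\sum_{i,j\in B}s_{ij}\leq2\tau_0+C\lambda^{1/4}$.

Now fix $\lambda$ and $\tau_0$ so that $4(2\tau_0+C\lambda^{1/4})^{3/4}\leq\Delta_0^2/2$. From \eqref{eq:GV} and \eqref{eq:block} we get $G(B)\geq k-1+k\Delta_0^2/2$. As $B$ is not good, $k<2/\Delta_0^2$. Hence $|S|\leq2e^{1/\lambda}/\Delta_0^2$.

\subsection{Tasks with small bias}\label{sec:small}

We turn to the tasks in $R$ with $\|m_i\|\leq\Delta_0$. We first show that they are nearly collinear. For three distinct tasks, let $b$ be the largest value of $\min_\pm\|u_{ij}\pm u_{ik}\|$ over the three choices of the vertex $i$. We call the triple \emph{bent} if $b$ is greater than $2000$ times the largest of its three values $s_{ij}$.

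The Gram matrix of the three vectors $a_{ij}$ of a triple has diagonal entries $2$. Its off-diagonal entries $c_1,c_2,c_3$ are the products $\ip{u_{ij}}{u_{ik}}$ at the three vertices. If $c_1$ has the smallest modulus, the determinant is
\begin{equation*}
8+2c_1c_2c_3-2(c_1^2+c_2^2+c_3^2)\geq2-2|c_1|=b^2.
\end{equation*}
The trace is $6$, so the product of the two largest eigenvalues is at most $9$ and the smallest eigenvalue is at least $b^2/9$. For a bent triple the three vectors therefore span a three-dimensional space. Any unit vector $f$ in this space is a combination of them with coefficients of total modulus at most $3\sqrt3/b\leq6/b$. Consequently $s(f)\leq0.003$.

Suppose that the tasks under consideration include two disjoint bent triples. Their spaces $E_1$ and $E_2$ are orthogonal. Take $i$ in the first triple and $j$ in the second, and let $a'$ be the component of $a_{ij}$ orthogonal to $E_1+E_2$. The projections of $a_{ij}$ onto $E_1$ and $E_2$ each have norm at most one, so \eqref{eq:sij} gives
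\begin{equation*}
s(a')\leq2\Delta_0+2\tau+0.006\leq0.008.
\end{equation*}
The unit vector with blocks $u_{ij}/\sqrt6$ on the first triple and $-u_{ij}/\sqrt6$ on the second is orthogonal to $E_1+E_2$. Taking its inner product with $a_{ij}$ shows that $\|a'\|\geq2/\sqrt6>0.8$. We have thus found seven orthonormal vectors $f$, supported on six tasks, with $s(f)\leq0.01$. By \eqref{eq:direction}, these six tasks have $G\geq7(1-4\cdot0.01^{3/4})>6$. They form a good set, which is a contradiction. After discarding at most three tasks, we are left with a set $R'$ that contains no bent triple.

The absence of bent triples allows us to split subsets of $R'$ almost as we would split an interval. Let $D\subset R'$ have at least two elements, with $s_{ij}\leq r$ for all $i,j\in D$, where $100\tau\leq r\leq1$. Let $u$ be the direction of one fixed pair in $D$. Any other pair is reached from it through at most two triples. Hence there are signs $\zeta_{ij}$ such that
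\begin{equation}\label{eq:flat}
\|\zeta_{ij}u_{ij}-u\|\leq4000\,r\quad\text{for all distinct }i,j\in D.
\end{equation}
Since $\|m_i-m_j\|\leq2\Delta_0$, the numbers $|\ip{m_i-m_j}u|$ and $|\ip{a_{ij}}m|$ differ by at most $0.008r$. By \eqref{eq:sij}, the values $\ip{m_i}u$ for $i\in D$ lie in an interval of length $1.008r$. Cutting this interval into five equal pieces partitions $D$ into at most five nonempty parts $D_l$. Within each part, again by \eqref{eq:sij},
\begin{equation}\label{eq:split}
s_{ij}\leq1.008r/5+0.008r+2\tau\leq r/4.
\end{equation}

We carry out this partition by at most four binary splits. Consider one of them, which divides a set into $A$ and $B$, and put $\kappa^2=|A||B|/(|A|+|B|)$. Let $f$ be the unit vector with blocks $\kappa u/|A|$ on $A$ and $-\kappa u/|B|$ on $B$. Then
\begin{align*}
V(A\cup B)-V(A)-V(B)&=\kappa^2\,\E\|\bar q_A-\bar q_B\|^2\\
&\geq\var\ip fp.
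\end{align*}
We approximate $f$ by
\begin{equation*}
f'=\frac{\kappa}{|A||B|}\sum_{i\in A}\sum_{j\in B}\zeta_{ij}a_{ij}.
\end{equation*}
Comparing blocks with \eqref{eq:flat} gives $\|f-f'\|\leq4000r$, while $s(f')\leq\kappa r\leq|D|^{1/2}r$. Since $r\leq1$, \eqref{eq:direction} yields
\begin{equation}\label{eq:onesplit}
V(A\cup B)\geq V(A)+V(B)+1-C(|D|r^2)^{3/8}.
\end{equation}

Now let $U\subset R'$ consist of $n\geq1$ tasks with $\|m_i\|\leq\Delta$, where $\Delta\leq\Delta_0$. On $U$ we have $s_{ij}\leq r_0:=2\Delta+2\tau$. We partition $U$ repeatedly, using $r_h=4^{-h}r_0$ at level $h$ and leaving singletons intact, as long as $r_h\geq100\tau$. This is allowed by \eqref{eq:split}. If any split takes place, then $r_0\leq3\Delta$. Level $h$ has at most $5^h$ sets, whose sizes add up to $n$. By concavity, the error terms in \eqref{eq:onesplit} add up to at most
\begin{equation*}
C\sum_{h\geq0}5^{5h/8}\left(n\Delta^24^{-2h}\right)^{3/8}\leq C(n\Delta^2)^{3/8}.
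\end{equation*}
The series converges because $5^5<4^6$. Each final set $D$ has $s_{ij}\leq100\tau$, so \eqref{eq:block} gives $V(D)\geq|D|-1-C|D|\tau^{3/4}$. The number of binary splits is one less than the number of final sets. Altogether,
\begin{equation}\label{eq:shell}
V(U)\geq n-1-C(n\Delta^2)^{3/8}-Cn\tau^{3/4}.
\end{equation}

It remains to pay for the term $(n\Delta^2)^{3/8}$ with the squared biases. Put $\Delta_l=2^{-l}\Delta_0$ and $L=\lceil\log_4N\rceil$. Divide $R'$ into the sets
\begin{equation*}
U_l=\{i\in R':\Delta_l/2<\|m_i\|\leq\Delta_l\},\quad0\leq l<L,
\end{equation*}
and $U_L=\{i\in R':\|m_i\|\leq\Delta_L\}$. Write $x=|U_l|\Delta_l^2$. For $l<L$ the biases contribute at least $x/4$ to \eqref{eq:GV}, and $x/4-Cx^{3/8}$ is bounded below on $x\geq0$. For $l=L$ we have $x\leq1$. In both cases \eqref{eq:shell} gives
\begin{equation*}
G(U_l)\geq|U_l|-C-C|U_l|\tau^{3/4}.
\end{equation*}
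Only a bounded number of tasks of $R$ lie outside $R'$, by Section \ref{sec:large}. Summing over $l$ thus proves \eqref{eq:goalR}, and with it Claim \ref{claim:main}. \hfill$\square$

\subsection{Scalar tasks}

To prove Claim \ref{claim:scalar}, put $g_i=(\mu_{i+1}-\mu_i)/\sigma_M$. By the triangle inequality, the constraints between consecutive tasks imply all the others. In terms of $v$ they read
\begin{equation}\label{eq:chain}
-2g_i\leq v_{i+1}-v_i\leq0,\quad i=1,\dots,N-1.
\end{equation}
So $v$ lies in the cone of nonincreasing sequences, whose statistical dimension is $H_N$ \cite{amelunxen}. The bound on $\mse$ follows from \eqref{eq:cone}. By \cite[Corollary 3.3]{soloff}, this bound holds for any i.i.d.\ $Z_i$ with zero mean and unit variance.

For the individual errors, let $\bar Z_k=(Z_1+\dots+Z_k)/k$ and $y_i=v_i-\bar Z_N$. The constraints \eqref{eq:chain} are invariant under adding a constant. Hence $\sum_iy_i=0$, and $y$ is a function of the differences $Z_i-\bar Z_N$. It is therefore independent of $\bar Z_N$, and $\E v_i^2=1/N+\E y_i^2$.

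Let $k\geq i$ be the last index with $v_k=v_i$. Lowering $v_1,\dots,v_k$ by the same small amount preserves \eqref{eq:chain}. Optimality then requires $\sum_{l\leq k}v_l\leq k\bar Z_k$, and monotonicity gives $v_i\leq\bar Z_k$. The variables $\bar Z_k-\bar Z_N$ have covariances $\min(t_k,t_l)$, where $t_k=1/k-1/N$. We may thus represent them as the values $W(t_k)$ of a standard Brownian motion, so that
\begin{equation}\label{eq:brownian}
y_i\leq\max_{k\geq i}W(t_k)\leq W^*(t_i),
\end{equation}
where $W^*(t):=\max_{0\leq t'\leq t}W(t')$. By the reflection principle $\E W^*(t)^2=t$, and so $\E(y_i)_+^2\leq t_i$. Reversing the order and the signs gives $\E(-y_i)_+^2\leq t_{N+1-i}$. This proves the second bound in the minimum, which is at most $2/3$ when $1<i<N$.

For $i=1$ we have $0\leq y_1\leq\max\{W^*(t_2),W(t_1)\}$ by \eqref{eq:brownian}. Condition on the path up to time $t_2$ and take a level $x>W^*(t_2)$. By the reflection principle, the event $W(t_1)>x$ is half as likely as the event $W^*(t_1)>x$. Integrating against $2x\,dx$ over these levels, we get
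\begin{equation*}
\E y_1^2\leq t_2+\frac{t_1-t_2}{2}=\frac34-\frac1N.
\end{equation*}
Hence $\E v_1^2\leq3/4$. The case $i=N$ is symmetric. \hfill$\square$

\subsection{Tasks that fill a cube}

We now prove Claim \ref{claim:spread}, allowing $C$ to depend on $d$ and $\Lambda$. By \eqref{eq:cone} and \eqref{eq:onesided}, it suffices to show that $\delta(\mu)\leq Ckn^{d-1}$. Split the tasks into $k$ groups, each with between $1$ and $\lceil\Lambda\rceil$ means per cell. The cone $\calT(\mu)$ is contained in the product of the cones of these groups, so we may assume $k=1$. Translating or rescaling the means does not change the cone, so we take the cube to be $[0,n]^d$.

We will construct a random variable $Y$ such that
\begin{equation}\label{eq:Y}
|\ip Zw|\leq Y\|w\|\ \ \forall\, w\in-\calT(\mu),\qquad\E Y^2\leq Cn^{d-1}.
\end{equation}
This is enough, since it implies $\|\Pi_{\calT(\mu)}Z\|\leq Y$. Replacing $w$ by $w+\eta\mu$ and letting $\eta\downarrow0$, we may assume that $\ip{w_i-w_j}{\mu_i-\mu_j}>0$ for all $i\neq j$.

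We first interpolate $w$ by a monotone map, following Minty \cite{minty}. The map $\phi:\mu_i+w_i\mapsto\mu_i-w_i$ has Lipschitz constant less than one. By Kirszbraun's theorem \cite{kirszbraun}, a Lipschitz map from a subset of $\reals^d$ to $\reals^d$ extends to all of $\reals^d$ with the same constant. After this extension, $z\mapsto(z+\phi(z))/2$ is a homeomorphism, and we define $\Psi((z+\phi(z))/2):=(z-\phi(z))/2$. The map $\Psi$ is continuous, satisfies $\Psi(\mu_i)=w_i$, and is monotone in the sense that $\ip{\Psi(x)-\Psi(x')}{x-x'}\geq0$.

Next we use a Whitney decomposition. For a cube $Q$, let $tQ$ denote its concentric dilation. Consider the maximal dyadic cubes $Q$ of side $\ell\geq2\sqrt d$ with $11Q\subset[0,n]^d$. They are disjoint, and they cover all points farther than $C$ from the boundary, hence all but $Cn^{d-1}$ means. By maximality, each point of $9Q$ is at distance between $\ell$ and $16\ell$ from the boundary. It follows that the cubes $9Q$ have bounded overlap, and that at most $C(n/\ell)^{d-1}$ of the cubes $Q$ have side $\ell$.

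Fix such a cube and let $\beta=\sup_{3Q}\|\Psi\|$. Take $x\in3Q$ and a unit vector $e$ with $\Psi(x)=\|\Psi(x)\|e$. The ball of radius $\ell$ centered at $x+2\ell e$ lies in $9Q$ and contains at least $\ell^d/C$ means. For each such mean,
\begin{equation*}
\ell\|\Psi(x)\|\leq\ip{\Psi(x)}{\mu_j-x}\leq\ip{w_j}{\mu_j-x}\leq3\ell\|w_j\|.
\end{equation*}
Squaring and summing, we obtain
\begin{equation}\label{eq:sup}
\beta^2\ell^d\leq C\sum_{\mu_j\in9Q}\|w_j\|^2.
\end{equation}

For $r=1,2,4,\dots,\ell$, let $\mathcal P_r$ be the partition of $Q$ into $r^d$ equal cubes, and let $\osc_P$ be the diameter of $\Psi(P)$. We need the estimate
\begin{equation}\label{eq:osc}
\sum_{P\in\mathcal P_r}\osc_P\leq C\beta r^{d-1},
\end{equation}
which is a form of the bounded variation of monotone maps \cite{alberti}. To check it, rescale so that $\ell=\beta=1$, the case $\beta=0$ being trivial. By Minty's theorem \cite{minty}, $F(x)=x+\Psi(x)$ is a homeomorphism of $\reals^d$ whenever $\Psi$ is continuous and monotone. Monotonicity also makes $\|F(x)-F(x')\|$ at least as large as both $\|x-x'\|$ and $\|\Psi(x)-\Psi(x')\|$. Thus $F(P)$ is connected with diameter at least $\osc_P$, and its $1/r$-neighborhood lies in $F(3P)$. Slicing orthogonally to a diameter shows that this neighborhood has volume at least $r^{1-d}\osc_P/C$. The sets $F(3P)$ have bounded overlap and lie in $5Q$, which proves \eqref{eq:osc}.

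Let $Z_P=\sum_{\mu_i\in P}Z_i$. For a unit cell $P$, put $\xi_P=\sum_{\mu_i\in P}\|Z_i\|$. For a larger cube, put $\xi_P=\sum_{P'}\|Z_{P'}\|$, where $P'$ runs over its $2^d$ children. In both cases $\E\xi_P^4\leq C(\ell/r)^{2d}$ for $P\in\mathcal P_r$. We telescope $\Psi(\mu_i)$ along the centers of the nested cubes that contain $\mu_i$, obtaining
\begin{equation*}
\Big|\sum_{\mu_i\in Q}\ip{Z_i}{w_i}\Big|\leq\beta\|Z_Q\|+\sum_r\sum_{P\in\mathcal P_r}\osc_P\,\xi_P.
\end{equation*}
By H\"older's inequality, \eqref{eq:osc} and $\osc_P\leq2\beta$, the right side is at most $C\beta\ell^{d/2}Y_Q$, where
\begin{equation*}
Y_Q:=\ell^{-d/2}\Big[\|Z_Q\|+\sum_rr^{3(d-1)/4}\Big(\sum_{P\in\mathcal P_r}\xi_P^4\Big)^{1/4}\Big].
\end{equation*}
This variable does not depend on $w$. Since $d\geq2$, it satisfies
\begin{equation*}
(\E Y_Q^2)^{1/2}\leq C\sum_rr^{d/2-3/4}\leq C\ell^{d/2-3/4}.
\end{equation*}

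Finally we sum over $Q$, using \eqref{eq:sup}, the bounded overlap and the Cauchy--Schwarz inequality. The first part of \eqref{eq:Y} holds with $Y^2=C(\sum_QY_Q^2+\sum_i\|Z_i\|^2)$, where the last sum runs over the uncovered means. The second part follows by summing over dyadic $\ell$,
\begin{equation*}
\E Y^2\leq Cn^{d-1}+C\sum_\ell(n/\ell)^{d-1}\ell^{d-3/2}\leq Cn^{d-1}.
\end{equation*}
This completes the proof of Claim \ref{claim:spread}. \hfill$\square$

\section{Limits of Cross-learning}

It remains to prove Claim \ref{claim:converse}. The upper bound for exact radii follows from \eqref{eq:cone} and \eqref{eq:onesided}. For a fixed feasible set, lower bounds in the low-noise limit are known \cite{oymak}. Here the set may depend on the data, so we use a property shared by all instances of \eqref{eq:P}.

Suppose that $\|y_i-y_j\|\leq\|\hat\mu_i-\hat\mu_j\|$ for all $i,j\leq N$. Then $y$ is feasible too. Indeed, Kirszbraun's theorem extends $\hat\mu_i\mapsto y_i$ to a $1$-Lipschitz map, and the images of the centroids under this map satisfy all the constraints. A similar elimination of internal nodes occurs in the mechanics of cable webs \cite{bouchitte}.

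Fix $Z$, and suppose that $v=(\hat\mu-\mu)/\sigma_M$ converges to a finite limit $v^*$ along a sequence $\sigma_M\to0$. Then $\hat\mu\to\mu$. Put $w=\Pi_{\calT(\mu)}Z$ and $w'=w-\eta\mu$ with $\eta>0$. Since the means are distinct, eventually $\ip{w_i'-w_j'}{\hat\mu_i-\hat\mu_j}<0$ for all $i\neq j$. The point $\hat\mu+tw'$ is then feasible for small $t>0$, and optimality gives $\ip{Z-v}{w'}\leq0$. Passing to the limit and then letting $\eta\downarrow0$, we find
\begin{equation*}
\|w\|^2=\ip Zw\leq\ip{v^*}w\leq\|v^*\|\,\|w\|.
\end{equation*}
Hence $\liminf_{\sigma_M\to0}\|v\|\geq\|\Pi_{\calT(\mu)}Z\|$, and Fatou's lemma proves \eqref{eq:converse}.

For part (a), the cone requires the components of $w$ along the line to be monotone. It leaves the other $N(d-1)$ components free, so $\delta(\mu)=H_N+N(d-1)$.

For part (b), consider displacements that move the points of two opposite faces of the grid inwards along the normal, by arbitrary amounts, and leave all other points fixed. They belong to $\calT(\mu)$ and form an orthant of dimension $2n^{d-1}$. Therefore $\delta(\mu)\geq n^{d-1}$.

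For part (c), the stated radius places $\mu$ on the boundary of the convex feasible set, because $(1+t)\mu$ is infeasible for $t>0$. Thus \eqref{eq:gain} holds, and there is a deterministic unit vector $f$ with $\ip fv\leq0$. It follows that $\E\|p\|^2\geq\E\ip fZ_+^2=1/2$, which is the upper bound.

For the lower bound, take $\mu_1=-\mu_2$ of unit norm and place the other means in the open unit ball. For $\theta$ near $\mu$, the smallest ball containing $\theta_1,\dots,\theta_N$ has radius $\|\theta_1-\theta_2\|/2$. Feasibility near $\mu$ therefore depends on this distance alone. The proof of \eqref{eq:converse} now applies with $\calT(\mu)$ replaced by the half-space $\{w:\ip{w_1-w_2}{\mu_1-\mu_2}\leq0\}$, whose statistical dimension is $Nd-1/2$. \hfill$\square$

\section{Conclusion}

In this paper, we extended the factor $3/4$ for two scalar tasks to any number of tasks in any dimension. Pairwise constraints guarantee the factor $1-1/d+O(\log N/(Nd))$, and no choice of centroids or radii improves either the leading term or the order of the remainder. For scalar tasks the optimal factor is exactly $H_N/N$ and every task benefits. For tasks spread over a cube, the factor decays as $N^{-1/d}$. We have not determined whether collinear means are exactly the worst case, that is, whether the left inequality in \eqref{eq:summary} is an equality when $d\geq2$ and $N\geq3$.

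\begin{thebibliography}{99}

\bibitem{caruana} R. Caruana, ``Multitask learning,'' \emph{Machine Learning}, vol. 28, 1997.

\bibitem{stein} C. Stein, ``Inadmissibility of the usual estimator for the mean of a multivariate normal distribution,'' in \emph{Proc. Third Berkeley Symp. Math. Statist. Probab.}, 1956.

\bibitem{feldman} S. Feldman, B. A. Frigyik, and M. R. Gupta, ``Multi-task averaging,'' arXiv:1107.4390, 2011.

\bibitem{blanchard} G. Blanchard, J.-B. Fermanian, and H. Marienwald, ``Estimation of multiple mean vectors in high dimension,'' arXiv:2403.15038, 2024.

\bibitem{duan} Y. Duan and K. Wang, ``Adaptive and robust multi-task learning,'' arXiv:2202.05250, 2022.

\bibitem{kato} T. Kato, H. Kashima, M. Sugiyama, and K. Asai, ``Multi-task learning via conic programming,'' in \emph{Advances in Neural Information Processing Systems}, 2008.

\bibitem{cervino} J. Cervi\~no, J. A. Bazerque, M. Calvo-Fullana, and A. Ribeiro, ``Multi-task supervised learning via cross-learning,'' arXiv:2010.12993, 2020.

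\bibitem{agorio} L. Agorio, J. Cervi\~no, M. Calvo-Fullana, A. Ribeiro, and J. A. Bazerque, ``Cross-learning from scarce data via multi-task constrained optimization,'' arXiv:2511.13680, 2025.

\bibitem{oymak} S. Oymak and B. Hassibi, ``Sharp MSE bounds for proximal denoising,'' \emph{Found. Comput. Math.}, vol. 16, pp. 965--1029, 2016.

\bibitem{bellec} P. C. Bellec, ``Sharp oracle inequalities for least squares estimators in shape restricted regression,'' \emph{Ann. Statist.}, vol. 46, pp. 745--780, 2018.

\bibitem{amelunxen} D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, ``Living on the edge: Phase transitions in convex programs with random data,'' \emph{Inf. Inference}, vol. 3, pp. 224--294, 2014.

\bibitem{soloff} J. A. Soloff, A. Guntuboyina, and J. Pitman, ``Distribution-free properties of isotonic regression,'' arXiv:1812.04249, 2018.

\bibitem{han} Q. Han, T. Wang, S. Chatterjee, and R. J. Samworth, ``Isotonic regression in general dimensions,'' arXiv:1708.09468, 2017.

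\bibitem{lipschitz} ``Risk and bias of least squares in convex and Lipschitz regression,'' arXiv:2612.35456, 2026.

\bibitem{rote} G. Rote, F. Santos, and I. Streinu, ``Expansive motions and the polytope of pointed pseudo-triangulations,'' in \emph{Discrete and Computational Geometry: The Goodman--Pollack Festschrift}. Springer, 2003.

\bibitem{blm} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{minty} G. J. Minty, ``Monotone (nonlinear) operators in Hilbert space,'' \emph{Duke Math. J.}, vol. 29, 1962.

\bibitem{kirszbraun} M. D. Kirszbraun, ``\"Uber die zusammenziehende und Lipschitzsche Transformationen,'' \emph{Fund. Math.}, vol. 22, 1934.

\bibitem{alberti} G. Alberti and L. Ambrosio, ``A geometrical approach to monotone functions in $\reals^n$,'' \emph{Math. Z.}, vol. 230, 1999.

\bibitem{bouchitte} G. Bouchitt\'e, O. Mattei, G. W. Milton, and P. Seppecher, ``On the forces that cable webs under tension can support and how to design cable webs to channel stresses,'' \emph{Proc. R. Soc. A}, vol. 475, 2019.

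\end{thebibliography}

\end{document}
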